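# A Lower Bound of 32/15 on the Integrality Gap of {0, 1, 2, 3} Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum cost vertex connectivity problem, each pair of vertices a, b must be joined by $r_{ab}$ internally disjoint paths. Fleischer showed that if no requirement exceeds 2, then the standard linear program can be rounded with a loss of a factor 2. We show that requirement 2 is exactly where this guarantee ends. For $r\in\{1,3\}^{V\times V}$, the integrality gap is at least 32/15, and it is at least 21/10 on planar graphs. The bound 32/15 also holds for $r\in\{\ell,k\}^{V\times V}$ whenever $\ell\ge1$ and $k\ge\ell+2$. Thus no algorithm for these requirements, whether or not it rounds iteratively, can guarantee twice the LP value.

In our examples, the endpoints of one high requirement act as separating vertices for another. We show that the factor 2 survives when this is excluded: vertex requirements in {0, 1, 2} can be combined with arbitrary element connectivity requirements. In particular, one pair may have an arbitrary vertex requirement.

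## 1 Introduction

Let $G=(V,E)$ be an undirected graph with nonnegative edge costs $c$ and an integer requirement $r_{ab}\ge0$ for each pair of vertices. The *minimum cost vertex connectivity problem* (MCVC) asks for a cheapest subgraph with $r_{ab}$ internally vertex disjoint paths between every pair $a,b$. Its standard relaxation has an inequality for every cut made of vertices and edges. The *integrality gap* of a class of instances is the supremum, over the class, of the ratio of the optimum to the value of this relaxation.

For edge disjoint paths, Jain [9] proved that the gap is 2 however large the requirements are. Fleischer [6] obtained the same bound for MCVC with requirements in $\{0,1,2\}$. The bound also holds for element connectivity, where paths may share the endpoints of requirements but no other vertices [4, 7].

Fleischer asked whether her argument extends to larger requirements. For $r\in\{1,k\}^{V\times V}$ with $k\ge3$, she gave basic solutions whose fractional values all equal $1/k$. These obstruct the analysis, but they do not rule out its conclusion: the instances have LP value $k$ and integral solutions of cost $2k-1$. Small coordinates need not indicate a large gap. Uniform $k$-connectivity has basic solutions with fractional values $O(1/\sqrt k)$ [1], and yet Belgi and Nutov [2] recently proved that its gap is bounded by a constant.

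For maximum requirement $k$, Chuzhoy and Khanna [5] bound the gap by $O(k^3\log|V|)$. Chakraborty, Chuzhoy and Khanna [3] give a lower bound of $\tilde\Omega(k^{1/3})$. Minzer and Zheng [11] show that, for sufficiently large $k$, a ratio of $k^{1/3-\varepsilon}$ is NP-hard under randomized reductions. So the factor 2 fails eventually, but these asymptotic results do not say where. To our knowledge, no lower bound above 2 was known for $k=3$.

In this paper we show that the gap is at least 32/15 for $r\in\{1,3\}^{V\times V}$. Together with [6], this determines the threshold: *the gap for requirements in $\{0,\dots,k\}$ is at most 2 if and only if $k\le2$.* This is a statement about the relaxation, and not a hardness of approximation result.

The example has two parts. The first is a ladder on which connectivity alone costs almost twice the LP value. The fractional solution on the ladder also supplies part of a third path to a gadget on each rung, at no extra cost. A spanning tree supplies nothing of the kind, and we show that adding cycles to the tree does not pay. The second part is the gadget. Its tight cuts cannot be uncrossed, and completing the third paths inside it costs 8/3 times what the fractional solution pays there.

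The closest earlier result in spirit is the bound of 9/4 for prize-collecting Steiner forest by Könemann et al. [10]. There too, a fractional solution that is tight for spanning trees provides extra connectivity that the trees lack. Our gadgets play the role of their penalties. The construction has to be different, since a gadget is part of the graph and other paths may run through it. The use of triangles in the ladder comes from the classical 4/3 example for the subtour relaxation of the traveling salesman problem.

We describe the linear program and the example in Section 2, and prove the supporting lemmas in Section 3. Section 4 treats planar graphs and other requirement values. In Sections 5 and 6 we extend the 2-approximation of [6] to a mixture of vertex and element requirements.

## 2 A Lower Bound of 32/15

A *set pair* $(S,A)$ consists of disjoint sets $S,A\subset V$ such that its two *sides*, $S$ and $S^*=V\setminus(S\cup A)$, are nonempty. We call $A$ its *boundary*. The set pair *separates* two vertices if they lie on different sides. An edge *crosses* it if its ends are separated. Let $x(S,A)$ be the total $x$-value of the crossing edges, and put
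$$\kappa(S,A)=x(S,A)+|A|.$$
The relaxation of [6] is

$$
\begin{array}{lll}
\min & cx\\
\text{s.t.} & \kappa(S,A)\ge r_{ab} & \text{whenever }(S,A)\text{ separates }a\text{ and }b,\\
&0\le x(e)\le1 & \text{for all }e\in E.
\end{array}\qquad\textbf{(MCVC)}
$$

By Menger's theorem, its integral solutions are exactly the feasible subgraphs.

**Theorem 1.** *For every $n\ge1$ there is an instance with $12n+2$ vertices and $r\in\{1,3\}^{V\times V}$ for which (MCVC) has value at most $15n/8$, while every feasible subgraph costs at least $4n-1$.*

The ratio exceeds 2 for $n\ge5$ and tends to 32/15. We now describe the instance. An edge of cost 0 is called *free*.

**The gadget.** The gadget has *terminals* $t_1,\dots,t_5$ and further vertices $s_1,\dots,s_5$, with indices taken modulo 5. For every $j$, the three edges of the triangle $t_js_jt_{j+1}$ are free. There are also three *links*,
$$s_2s_4,\qquad s_2s_5,\qquad s_3s_5,$$
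each of cost 1/2. The *ports* of the gadget are $p=s_1$, $q=s_3$ and $q'=s_4$.

Let $A_j=\{t_{j-1},t_{j+1}\}$ and $S_j=\{s_{j-1},t_j,s_j\}$. Deleting $A_j$ splits the free edges of the gadget into two components. One has vertex set $S_j$, and the other contains $t_{j+2}$.

**The ladder.** Take copies $P_1,\dots,P_n$ of the gadget, where $P_i$ has ports $p_i,q_i,q_i'$. Add vertices $u_0,\dots,u_n$ and $v_0,\dots,v_n$, and free edges $u_0v_0$ and $u_nv_n$. For $1\le i\le n$, add the six *ladder edges*
$$u_{i-1}u_i,\quad u_{i-1}p_i,\quad p_iu_i,\qquad v_{i-1}v_i,\quad v_{i-1}q_i,\quad q_i'v_i,$$
each of cost 1. These six edges form *block* $i$. Block 0 is the edge $u_0v_0$, and block $n+1$ is the edge $u_nv_n$.

```
u0 --------- u1 --------- u2 --------- u3
|  \       /    \       /    \       /  |
|     p1           p2           p3      |
|    [P1]         [P2]         [P3]     |
|   q1  q1'      q2  q2'      q3  q3'   |
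|  /       \    /       \    /       \  |
v0 --------- v1 --------- v2 --------- v3
```

**Fig. 1.** The instance for $n=3$.

In every gadget, the five pairs $t_j,t_{j+2}$ have requirement 3. All other pairs of vertices have requirement 1.

Let $\Lambda$ be the graph obtained by contracting each $P_i$ to a node $g_i$. It has $3n+2$ nodes. For $1\le i\le n$, block $i$ forms two triangles of $\Lambda$ that meet at $g_i$.

**Lemma 1.** *Let $x$ equal 1 on the free edges and 1/4 on all other edges. Then $x$ is feasible for (MCVC).*

Call a spanning subgraph $H$ *admissible* if it contains all free edges, it is connected, and for every gadget and every $j$ there is a path from $t_j$ to $t_{j+2}$ in $H-A_j$. Adding the free edges to a feasible subgraph makes it admissible.

Fix an admissible $H$, and let $\hat H$ be its image in $\Lambda$. Let $\mu$ be the *cycle rank* of $\hat H$, that is, the number of edges outside a spanning forest. Since $\hat H$ is connected, it has $3n+1+\mu$ edges, and two of these are free. Hence

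$$H\text{ has exactly }3n-1+\mu\text{ ladder edges.}\tag{1}$$

A *detour* of $P_i$ is a path in $H$ between two distinct ports of $P_i$ whose interior is nonempty and disjoint from $P_i$. Let $d_i\in\{0,1,2\}$ be the number of edges among $v_{i-1}q_i$ and $q_i'v_i$ that are the last edge of some detour starting at $p_i$.

**Lemma 2.** $\sum_{i=1}^n d_i\le2\mu$.

**Lemma 3.** *$H$ contains at least $2-d_i$ links of $P_i$.*

We prove the three lemmas and Theorem 1 in the next section.

## 3 Ladder Lemmas and Proof of Theorem 1

The following table lists the edges that can help a path avoid $A_j$.

| $j$ | ports in $S_j$ | ladder edges with an end in $S_j$ | links leaving $S_j$ |
|---|---|---|---|
| 1 | $p$ | 2 | $s_2s_5,\ s_3s_5$ |
| 2 | $p$ | 2 | $s_2s_4,\ s_2s_5$ |
| 3 | $q$ | 1 | all three |
| 4 | $q,\ q'$ | 2 | $s_2s_4,\ s_3s_5$ |
| 5 | $q'$ | 1 | all three |

In each row, the last two columns account for four edges. No link appears in all of rows 1, 2 and 4.

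**Lemma 4.**

(a) *If $\emptyset\ne U\subsetneq V$ and no free edge leaves $U$, then at least four ladder edges leave $U$.*

(b) *Let $(S,A)$ be a set pair crossed by no free edge, where $A$ consists of terminals of $P_i$. If $m\le2$ of the four ladder edges at $P_i$ have their port in $S$, then at least $m$ ladder edges cross $(S,A)$.*

*Proof.* (a) The set $U$ defines a cut of $\Lambda$ that contains neither $u_0v_0$ nor $u_nv_n$. Each of the $2n$ triangles of ladder edges has zero or two edges in this cut. It therefore suffices to show that $\Lambda$ stays connected when the edges of one such triangle are removed.

By symmetry, let the triangle be $u_{i-1}g_iu_i$. The lower triangles connect all the nodes $v_h$ and $g_h$. The paths $u_0\dots u_{i-1}$ and $u_i\dots u_n$ are attached to them by the two free edges.

(b) Let $U=S\cup V(P_i)$. If $U=V$, then the $4-m\ge m$ ladder edges at $P_i$ whose port is in $S^*$ all cross. Otherwise (a) gives four ladder edges leaving $U$. At most $4-m$ of them start in $S^*\cap V(P_i)$, and the others join $S$ to $S^*$. □

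*Proof of Lemma 1.* Every set pair has $\kappa\ge1$. This is immediate if its boundary is nonempty or a free edge crosses it, and otherwise it follows from Lemma 4(a).

Now let $(S,A)$ separate a pair with requirement 3 in $P_i$, and suppose that $\kappa(S,A)<3$. The free edges of $P_i$ form two chains of triangles between the two terminals, and the chains share no other vertex.

If $A$ contains no terminal of a chain, then some triangle $t_js_jt_{j+1}$ of that chain has $t_j$ and $t_{j+1}$ separated. This triangle contributes at least 2 to $\kappa$: one for the edge $t_jt_{j+1}$, and one for $s_j$ or an edge at $s_j$. The other chain contributes at least 1, which is too much.

Hence $A$ contains a terminal from the interior of each chain. Since $\kappa<3$, it contains nothing else, and no free edge crosses $(S,A)$. Thus $A=A_j$ for some $j$. After exchanging the sides if necessary, $S\cap V(P_i)=S_j$. By the table and Lemma 4(b), at least four edges of value 1/4 cross $(S,A)$. This gives $\kappa(S,A)\ge3$, a contradiction. □

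*Proof of Lemma 2.* Build $\hat H$ by adding its edges block by block, in the order $0,1,\dots,n+1$. Let $\mu_i^-$ be the increase in cycle rank at block $i$. Define $\mu_i^+$ in the same way for the reverse order. These numbers are nonnegative, and each sequence sums to $\mu$. It suffices to prove
$$d_i\le\mu_i^-+\mu_i^+\qquad(1\le i\le n).\tag{2}$$

Let $e$ be an edge counted by $d_i$, and take a detour from $p_i$ that ends with $e$. Its interior gives a walk in $\hat H-g_i$ from a node of $\{u_{i-1},u_i\}$ to a node of $\{v_{i-1},v_i\}$. Shorten the walk to a path $W$ with the same ends. Together with the first and last edges of the detour, $W$ forms a cycle $Z_e$. Of the two lower edges at $g_i$, this cycle contains only $e$.

The blocks before $i$ meet the other blocks only in $u_{i-1}$ and $v_{i-1}$. So if $W$ uses these blocks, it does so in a single subpath between $u_{i-1}$ and $v_{i-1}$. Similarly, if it uses the blocks after $i$, it does so in a single subpath between $u_i$ and $v_i$. The only other edges available to $W$ are $u_{i-1}u_i$ and $v_{i-1}v_i$.

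Each of the two possible subpaths switches once between $\{u_{i-1},u_i\}$ and $\{v_{i-1},v_i\}$. Since $W$ starts in the first set and ends in the second, exactly one of them occurs. Thus $Z_e$ lies within blocks $0,\dots,i$ or within blocks $i,\dots,n+1$.

Consider the part of $\hat H$ in blocks $0,\dots,i$. Delete, one at a time, the counted edges $e$ whose cycles $Z_e$ lie in this part. No deletion destroys the cycle of the other counted edge, so each deletion lowers the cycle rank by one. The deleted edges belong to block $i$, so there are at most $\mu_i^-$ of them. In the same way, there are at most $\mu_i^+$ remaining counted edges. This proves (2). □

*Proof of Lemma 3.* For every $j$, a path from $t_j$ to $t_{j+2}$ in $H-A_j$ must pass from $S_j$ to the rest of $P_i-A_j$. It can do so only by a link, or by a detour with exactly one end in $S_j$.

Suppose $d_i=0$. Then any detour joins $q_i$ to $q_i'$, and such a detour does not serve $j=1,2$ or 4. No single link serves all three values. Hence $H$ contains at least two links of $P_i$.

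Suppose $d_i=1$. Each of $q_i$ and $q_i'$ has only one ladder edge. A detour between them would therefore put $v_{i-1}$ and $v_i$ in the same component of $H-V(P_i)$. As $d_i\ge1$, this component is joined in $H$ to $p_i$, and we would have $d_i=2$. So one of $q_i,q_i'$ is an end of no detour. That vertex is the only port in $S_3$ or in $S_5$, and the corresponding value of $j$ needs a link.

If $d_i=2$, there is nothing to prove. □

*Proof of Theorem 1.* The solution of Lemma 1 costs $\frac14\left(6n+\frac{3n}2\right)=\frac{15n}8$. By (1) and Lemmas 2 and 3, every admissible $H$ satisfies
$$c(H)\ \ge\ 3n-1+\mu+\frac12\sum_{i=1}^n(2-d_i)\ \ge\ 4n-1.\qquad\square$$

The bound also holds if an edge may be bought several times, since the edges used, together with the free edges, still form an admissible subgraph.

## 4 Further Examples

A different gadget makes the example planar, at some loss in the constant.

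**Theorem 2.** *On planar graphs with $r\in\{1,3\}^{V\times V}$, the integrality gap of (MCVC) is at least 21/10. This holds even if no two pairs with requirement 3 share a vertex.*

*Proof.* The new gadget has vertices $t_j,s_j,w_j$, with $j$ taken modulo 4. The triangles $t_js_jt_{j+1}$ and the edges $t_jw_j$ are free. The links are the four edges $w_jw_{j+1}$, each of cost 1/6. The ports are $p=s_1$ and $q=q'=s_3$. The pairs $t_1,t_3$ and $t_2,t_4$ have requirement 3.

Draw the cycle of links inside the cycle of terminals, and draw the vertices $s_j$ outside it. Placing such gadgets in Figure 1 gives a planar graph. The proofs of (1) and of Lemmas 2 and 4 apply unchanged.

Again let $x$ be 1 on free edges and 1/4 elsewhere. As in Lemma 1, a set pair that violates an inequality must be crossed by no free edge, must separate two opposite terminals of a gadget, and must have the other two as its boundary. Such a set pair separates two opposite vertices of the cycle of links, so at least two links cross it. It also separates $p$ from $q$, so at least two ladder edges cross it by Lemma 4(b). Thus $\kappa\ge3$, and $x$ is feasible. Its cost is $3n/2+n/6=5n/3$.

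Let $H$ be feasible and contain the free edges. If $d_i=0$, then $P_i$ has no detour. A path from $t_1$ to $t_3$ avoiding $t_2$ and $t_4$ must then contain a path of links from $w_1$ to $w_3$. Likewise, links must join $w_2$ to $w_4$. This takes at least three links.

So for every value of $d_i$, the links of $H$ in $P_i$ cost at least $(1-d_i)/2$. By (1) and Lemma 2, $c(H)\ge7n/2-1$. The resulting ratio tends to 21/10. □

**Theorem 3.** *For all integers $\ell\ge1$ and $k\ge\ell+2$, the integrality gap of (MCVC) for $r\in\{\ell,k\}^{V\times V}$ is at least 32/15.*

*Proof.* Start with the instance of Theorem 1. For each gadget, add $k-\ell-2$ *local* vertices, each joined to its five terminals. Then add $\ell-1$ *global* vertices one at a time, joining each to all vertices already present. All new edges are free and receive $x$-value 1. Pairs that had requirement 3 now have requirement $k$, and all other pairs have requirement $\ell$.

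A pair with requirement $k$ has $k-3$ new common neighbors. Each of them adds at least 1 to $\kappa$ for any set pair that separates the pair. So these inequalities hold by Lemma 1.

For the other inequalities, note that $\kappa\ge1$ holds for all set pairs after the local vertices are added. Suppose $\kappa\ge h$ holds for all set pairs of a graph on $N\ge h+1$ vertices, and add a global vertex $z$. A set pair with $\{z\}$ as a side has $\kappa=N$. Any other set pair restricts to a set pair of the old graph, and $z$ adds at least 1. So $\kappa\ge h+1$, and by induction $x$ is feasible.

Now take a feasible subgraph that contains the free edges. It remains connected after the $\ell-1$ global vertices are deleted. If we also delete $A_j$ and the local vertices of one gadget, we have deleted $k-1$ vertices, so a path from $t_j$ to $t_{j+2}$ remains. Any remaining local vertex on a path can be bypassed along the free edges of its own gadget. Hence deleting all new vertices leaves an admissible subgraph, which costs at least $4n-1$. □

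In particular, $\{0,1,2\}$ is the only set of three consecutive requirement values for which the gap is at most 2. For large $k$, the bounds of [3] on unrestricted requirements are of course much larger than 32/15.

## 5 Uncrossing for Mixed Requirements

The examples depend on boundaries that contain endpoints of requirements above 2. We now show that the factor 2 is retained if such vertices count as separators only for the requirements of at most 2.

In the *mixed problem* we are given vertex requirements $r\in\{0,1,2\}^{V\times V}$, a set $Q\subseteq V$, and arbitrary nonnegative integers $\rho_{ab}$ for $a,b\in Q$. Besides meeting $r$, the subgraph must contain $\rho_{ab}$ edge disjoint paths from $a$ to $b$, no two of which share a vertex outside $Q$. The endpoints of the requirements $r$ may lie anywhere.

A set pair is *subject to* $r_{ab}$ if it separates $a$ and $b$. It is subject to $\rho_{ab}$ if, in addition, its boundary avoids $Q$. Let **(MIX)** be the linear program that minimizes $cx$ over $0\le x\le1$, where $\kappa$ of each set pair must be at least every requirement to which it is subject. By Menger's theorem, its integral solutions are the solutions of the mixed problem.

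**Theorem 4.** *Every nonintegral basic solution $x$ of (MIX) has an edge $e$ with $1/2\le x(e)<1$.*

The case $\rho=0$ is due to Fleischer [6], and the case $r=0$ is in [4, 7]. We follow their plan. The new step is to uncross an inequality of one kind with an inequality of the other, using the three kinds of identity that appear in [6].

Fix $x$. A set pair is *tight* if $\kappa$ equals a requirement to which it is subject. For each tight set pair choose one such requirement, and call its two vertices the *witnesses*. The set pair is *low* if the chosen requirement comes from $r$.

Let $\chi(X)$ be the incidence vector of the edges of positive value that cross $X$. Let $\mathcal T$ be the family of tight $X$ with $\chi(X)\ne0$. For $X\in\mathcal T$, the number $x(X)$ is a positive integer. Thus a low member of $\mathcal T$ has at most one boundary vertex.

For $X=(S,A)$ and $Y=(T,B)$, the *corner* $[S,T]$ has first side $S\cap T$ and second side $S^*\cup T^*$. Its boundary is $(A\cap T)\cup(S\cap B)\cup(A\cap B)$. The other three corners are obtained by exchanging sides. An edge that crosses a corner crosses $X$ or $Y$, and an edge that crosses two corners joins their first sides. Hence

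$$\chi[S,T]+\chi[S^*,T^*]\le\chi(X)+\chi(Y),\tag{3}$$
$$\chi[S,T]+\chi[S^*,T]\le2\chi(X)+\chi(Y).\tag{4}$$

The corners in (3) are called *opposite*. The sizes of their boundaries sum to $|A|+|B|$.

**Lemma 5.** *For $X,Y\in\mathcal T$ there are $\alpha,\beta>0$ such that $\alpha\chi(X)+\beta\chi(Y)$ is a sum of vectors of tight corners.*

*Proof.* Let the witnesses be $\sigma\in S$, $\sigma^*\in S^*$ and $\tau\in T$, $\tau^*\in T^*$. In each case below, we find one or two corners whose requirements sum to at least the upper bound that (3) or (4) gives for their total $\kappa$. These corners are then tight, and the vector inequality holds with equality, which proves the lemma. In particular, it suffices to find opposite corners whose requirements sum to at least $\kappa(X)+\kappa(Y)$.

*Case 1: one of the set pairs, say $X$, is low and has a boundary vertex outside the boundary of the other.* Then $|A|=1$, $x(X)=1$ and $\kappa(X)=2$. By exchanging sides, assume $A\subseteq T^*$ and $\tau\in S$. The corner $[S,T]$ has boundary $S\cap B$, so it is subject to the requirement of $Y$.

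- If $\sigma^*\in T^*$, the opposite corner is subject to the requirement of $X$.
- If $\sigma^*\in T$, then $[S^*,T]$ is subject to the requirement of $X$. Its boundary is $S^*\cap B$, so (4) gives $\kappa[S,T]+\kappa[S^*,T]\le2+\kappa(Y)$.
- If $\sigma^*\in B$, then $|S\cap B|\le|B|-1$. From $\chi[S,T]\le\chi(X)+\chi(Y)$ we get $\kappa[S,T]\le\kappa(Y)$.

*Case 2: the boundary of each low set pair among $X,Y$ is contained in the boundary of the other.* If both are low, then $A=B$. Otherwise $A\cup B$ avoids $Q$. In either situation, each of $X$, $Y$ and the corners is subject to either chosen requirement as soon as it separates the witnesses.

Moreover, $B$ can contain a witness of $X$ only if $X$ is low and $Y$ is not. By symmetry, we may therefore assume that $A$ contains no witness of $Y$.

First suppose that $\tau$ and $\tau^*$ lie on the same side of $X$, say in $S$. If $\sigma^*\notin B$, we may assume $\sigma^*\in T^*$, and the opposite corners $[S,T]$ and $[S^*,T^*]$ suffice. If $\sigma^*\in B$, then $X$ is low, so $x(X)\le2$ and $A\subseteq B$. The corners $[S,T]$ and $[S,T^*]$ are both subject to the requirement of $Y$, and their boundaries lie in $B\setminus\{\sigma^*\}$. By (4) with $X$ and $Y$ exchanged,
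$$\kappa[S,T]+\kappa[S,T^*]\le x(X)+2x(Y)+2(|B|-1)\le2\kappa(Y).$$

Now suppose that $X$ separates $\tau$ and $\tau^*$. Two opposite corners are then subject to the requirement of $Y$, so we are done if $\kappa(Y)\ge\kappa(X)$. This inequality holds if $Y$ separates $\sigma$ and $\sigma^*$. It also holds if $B$ contains one of them, since then $\kappa(Y)\ge2\ge\kappa(X)$. Otherwise $\sigma$ and $\sigma^*$ lie on the same side of $Y$, and the preceding paragraph applies with $X$ and $Y$ exchanged. □

Write $\bar X=(S^*,A)$, and write $X\le Y$ if $S\subseteq T$ and $T^*\subseteq S^*$. The corner $[S,T]$ is the meet $X\wedge Y$ in this order. Call $X$ and $Y$ *laminar* if $X\le Y$, $Y\le X$ or $X\le\bar Y$.

**Lemma 6.** *If $\mathcal L\subseteq\mathcal T$ is a maximal family of pairwise laminar set pairs, then the vectors of $\mathcal L$ span those of $\mathcal T$.*

*Proof.* Suppose not. Among the $X\in\mathcal T$ with $\chi(X)$ outside the span, choose one that is laminar with the most members of $\mathcal L$. By maximality, some $Y\in\mathcal L$ is not laminar with $X$. Orient the four corners as $X\wedge Y$, $X\wedge\bar Y$, $\bar X\wedge Y$ and $\overline{\bar X\wedge\bar Y}$. Each is laminar with $Y$. By Lemma 5, one of them, say $C$, belongs to $\mathcal T$ and has its vector outside the span.

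Let $Z\in\mathcal L$ be laminar with $X$. Since $X$ and $Y$ are not laminar, there are two possibilities. Either $X\le Z$ and $Y\le Z$, and then $C\le Z$. Or $Z$ lies below one of $X,\bar X$ and below one of $Y,\bar Y$, and then $Z\le C$ or $Z\le\bar C$. So $C$ is laminar with more members of $\mathcal L$ than $X$ is, a contradiction. □

*Proof of Theorem 4.* Let $E'=\{e:0<x(e)<1\}$, and from now on restrict all vectors to $E'$. Since $x$ is basic, Lemma 6 gives a laminar family $\mathcal B\subseteq\mathcal T$ whose vectors form a basis of $\mathbf R^{E'}$. For each $X\in\mathcal B$, the number $x\cdot\chi(X)$ is an integer.

Members of $\mathcal B$ whose first sides intersect are comparable, so $\le$ makes $\mathcal B$ a forest. Add a root above its maximal members, and identify each member with the tree edge to its parent.

We claim that the members crossed by an edge $ab\in E'$ form a path in this tree. Those with $a$ on the first side and $b$ on the second form a vertical path, possibly empty. So do those with $a$ and $b$ exchanged. Suppose both paths are nonempty, with top members $X$ and $Y$. If $X$ has a parent $Z\in\mathcal B$, then $a$ is on the first side of $Z$ and $b$ is not on the second. This excludes $Z\le Y$ and $Y\le\bar Z$, so $Y<Z$. By symmetry, $X$ and $Y$ have the same parent, which may be the root. This proves the claim.

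We finish with the token argument of Nagarajan, Ravi and Singh [12]. Suppose $x(e)<1/2$ for all $e\in E'$. Each $e\in E'$ gives $x(e)$ to each end node of its path, and $1-2x(e)$ to the highest node. A node $X\in\mathcal B$ with children $X_1,\dots,X_m$ receives
$$x\cdot\Big(\chi(X)-\sum_{h=1}^m\chi(X_h)\Big)+\big|\{e\in E':X\text{ is the highest node of the path of }e\}\big|.$$
This is an integer. By linear independence, the vector in parentheses is nonzero, so some edge gives a positive amount to $X$. Hence $X$ receives at least 1. The root also receives a positive amount. It follows that $|E'|>|\mathcal B|$, a contradiction. □

## 6 Algorithmic Details

The inequalities of (MIX) can be separated with one maximum flow computation per requirement. Edges have capacities $x$. Inner vertices have capacity 1, except that vertices of $Q$ are uncapacitated for the requirements $\rho$. An optimal basic solution on any face can therefore be found in polynomial time [8].

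We round as in [9]. Start with $F=\emptyset$, and compute an optimal basic solution $x$ on the face where $x(e)=1$ for all $e\in F$. If some $e\notin F$ has $x(e)\ge1/2$, add it to $F$ and repeat. Otherwise Theorem 4 shows that $x$ is the incidence vector of $F$, so $F$ is feasible.

Adding $e$ lowers the optimal fractional cost of the edges outside $F$ by at least $c(e)/2$. Summing over the iterations gives the first part of the following corollary. For the second part, let $Q$ consist of the two vertices of the exceptional pair.

**Corollary 1.** *A solution of the mixed problem that costs at most twice the value of (MIX) can be found in polynomial time. In particular, MCVC has a 2-approximation, and (MCVC) has gap at most 2, if at most one pair has a requirement above 2.*

The example of Theorem 2 has ratio above 2 at $n=7$, with fourteen pairs of requirement 3. We do not know how few such pairs suffice, or the exact gap for requirements in $\{0,1,2,3\}$.
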